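# COMPOUND ESTIMATION OF NORMAL MEANS IN ARBITRARY DIMENSION: THE $\sqrt d\,\log d$ THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract:** Each of $n$ unknown vectors in $\mathbb R^d$ is observed once with standard normal noise. We ask when they can be estimated as accurately as by the best separable rule, with no restriction on the dimension and no moment or support condition. Let $k$ bound either the number of distinct means or, more generally, their effective number, defined through chi-square information. Put $\delta=\min\{1,(k/n)\sqrt d\log(ed)\}$. For both classes, the minimax regret per coordinate tends to zero if and only if $k/n\to0$ and $\min\{\delta,(\log k)/d\}\to0$. One estimator, which does not use $k$, has regret $O(\sqrt\delta\log^4(e/\delta))$ uniformly in $n$, $d$ and the means. For large $d$, $\log k\gtrsim d$ and $\log(n/k)\le d^{1/4}$, this is optimal in the larger class up to the factor $\log^4(e/\delta)$. If also $n/k\le d$, the minimax regret for $k$ distinct means has the exact order $\delta\sqrt{\log(e/\delta)}$. For $\sqrt d\log(ed)\ll n/k\ll d$ the oracle risk is attainable, although the mixture density cannot be estimated consistently in the minimax sense.

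*Key words and phrases:* Compound decision, Dirichlet process, empirical Bayes, high dimension, minimax regret, normal mixture, oracle inequality.

## 1. Introduction

This paper concerns the limits of the compound decision principle of Robbins (1951), according to which a statistician facing many similar problems can nearly match an oracle who knows the empirical distribution of the parameters. For normal means, the oracle rule is a functional of the average marginal density of the observations. With this application in view, Zhang (2009) proved that the generalized maximum likelihood estimator (GMLE) recovers that density from non-identically distributed data. The Hellinger rate is $n^{-p/(2+2p)}$, up to logarithms, when the means have a bounded $p$-th weak moment. Jiang and Zhang (2009) converted this into a bound on the regret.

The same two steps underlie much of the later theory, including the multivariate results of Saha and Guntuboyina (2020) and Soloff, Guntuboyina and Sen (2025). Sharp rates are now known in several cases (Polyanskiy and Wu (2021), Chen and Wu (2026), Wang and Li (2026)). These results treat the dimension $d$ as fixed. The multivariate bounds contain powers of $\log n$ that grow with $d$, as well as constants depending on $d$.

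Some condition on the means is unavoidable. If they are far apart, the oracle can tell which mean produced each observation and makes almost no error. We take the probability of such an identification as the only measure of difficulty and write it as $N/n$. The number $N$ never exceeds the number of distinct means. On the line, a bounded $p$-th weak moment gives $N/n=O(n^{-p/(1+p)})$, the square of Zhang's rate without logarithms. Unlike a moment, $N$ has the same meaning in every dimension.

We find how small $N/n$ has to be. The condition $n/N\gg\sqrt d\log(ed)$ is always sufficient for vanishing regret. When $\log n\gtrsim d$ it is also necessary in the minimax sense, including the logarithm. When $\log n=o(d)$, the necessary and sufficient condition is $n/N\to\infty$. Density estimation requires $n/N\gg d$, so the threshold cannot be reached by first proving Hellinger consistency. We use a generalized Bayes estimator whose logarithmic prediction error may diverge, and show that an error of order $o(\sqrt d)$ is enough.

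Section 2 defines the estimator and states the main theorem. Section 3 gives the necessary and sufficient condition, the rates for finitely many distinct means, a general oracle inequality and a comparison with earlier work. Section 4 discusses density estimation and open questions. The proofs are in Section 5.

## 2. The Main Theorem

We describe the model, the estimator and the regret bounds in turn. Unless stated otherwise, $C$ and $c$ are positive universal constants that may change from line to line.

### 2.1. The model and the effective number of means

Let $\boldsymbol\theta=(\theta_1,\dots,\theta_n)$ be deterministic, with $\theta_i\in\mathbb R^d$. We observe
$$X_i=\theta_i+Z_i,\qquad Z_i\ \text{i.i.d. }\mathcal N(0,I_d),\qquad i=1,\dots,n.\tag{2.1}$$
Let $\varphi$ be the $\mathcal N(0,I_d)$ density and $h_G(x)=\int\varphi(x-\mu)G(d\mu)$. If $G_n$ is the empirical distribution of the means, then $f_n=h_{G_n}$ is the average marginal density. For independent $\theta\sim G$ and $Z\sim\mathcal N(0,I_d)$, put
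$$R^*(G)=\frac1d\inf_tE\|t(\theta+Z)-\theta\|^2 .$$
The infimum is attained at $t_G^*(x)=x+\nabla\log h_G(x)$. The functional $R^*$ is concave and bounded by 1. Since $R^*(G_n)$ is the smallest compound risk of a separable rule $\hat\theta_i=t(X_i)$, the regret and the minimax regret are
$$r(\hat{\boldsymbol\theta},\boldsymbol\theta)=\frac1{nd}\sum_{i=1}^nE\|\hat\theta_i-\theta_i\|^2-R^*(G_n),\qquad r^*(\Theta)=\inf_{\hat{\boldsymbol\theta}}\sup_{\boldsymbol\theta\in\Theta}r(\hat{\boldsymbol\theta},\boldsymbol\theta).\tag{2.2}$$

The oracle attributes a point $x$ to the index $i$ with probability $w_i(x)=\varphi(x-\theta_i)/\{nf_n(x)\}$. We define the *effective number of means* as
$$N=N(\boldsymbol\theta)=\sum_{i=1}^nEw_i(X_i)=n\int f_n\sum_{i=1}^nw_i^2=1+\frac1n\sum_{i=1}^n\chi^2\big(\varphi(\cdot-\theta_i)\,\|\,f_n\big).\tag{2.3}$$
Thus $N/n$ is the average probability of a correct attribution. Since $\sum_iw_i=1$,
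$$1\le N(\boldsymbol\theta)\le\bar N(\boldsymbol\theta)\equiv\int\max_i\varphi(x-\theta_i)\,dx\le\#\{\theta_1,\dots,\theta_n\}.\tag{2.4}$$
For integers $1\le k\le n$, let $\Theta_k=\{\boldsymbol\theta:N(\boldsymbol\theta)\le k\}$, and let $\Theta_k^\circ\subseteq\Theta_k$ consist of the $\boldsymbol\theta$ with at most $k$ distinct means. Put
$$\delta_k=\min\Big\{1,\ \frac kn\sqrt d\,\log(ed)\Big\}.\tag{2.5}$$

### 2.2. The estimator

The basic estimator is a sequential Bayes rule for a Dirichlet process whose base measure is $\alpha$ times Lebesgue measure. For $0<\epsilon<1$, take
$$\alpha=(2\pi e)^{-d/2}\epsilon^{2\sqrt d}.\tag{2.6}$$
Given $x_1,\dots,x_j$, assign to each partition $\Pi$ of $\{1,\dots,j\}$ the weight
$$\omega(\Pi)=\prod_{B\in\Pi}\alpha\,(|B|-1)!\int\prod_{i\in B}\varphi(x_i-\mu)\,d\mu ,\qquad M_j=\sum_\Pi\omega(\Pi).$$
With $\bar x_B$ the average over the block $B$, define
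$$g_j=h_{H_j},\qquad H_j=\sum_\Pi\frac{\omega(\Pi)}{M_j}\sum_{B\in\Pi}\frac{|B|}j\,\mathcal N\Big(\bar x_B,\frac{I_d}{|B|}\Big).$$
A new point either joins a block or forms its own, so
$$M_1=\alpha,\qquad M_{j+1}=M_j\{j\,g_j(x_{j+1})+\alpha\}.\tag{2.7}$$

Let $\sigma$ be a uniform random permutation and $x_j=X_{\sigma(j)}$. The estimator $\hat{\boldsymbol\theta}^{(\epsilon)}$ is given by $\hat\theta_{\sigma(1)}=x_1$ and
$$\hat\theta_{\sigma(j+1)}=x_{j+1}+\frac{\nabla g_j(x_{j+1})}{g_j(x_{j+1})+\alpha/j},\qquad1\le j<n.\tag{2.8}$$
We also set $\hat{\boldsymbol\theta}^{(1)}=\boldsymbol X$.

The parameter $\epsilon$ is removed by aggregation. If $\delta_1=1$, put $\hat{\boldsymbol\theta}^*=\boldsymbol X$. Otherwise let $\tau=d^{-1/4}n^{-1/2}/2$, draw an independent standard normal array $\boldsymbol Z'$, and form the independent arrays
$$\boldsymbol Y=\boldsymbol X+\sqrt\tau\,\boldsymbol Z',\qquad\boldsymbol Y'=\boldsymbol X-\boldsymbol Z'/\sqrt\tau .$$
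For $\epsilon_l=2^{1-l}$, $1\le l\le1+\lceil\log_2n\rceil$, compute $\boldsymbol\vartheta_l=\sqrt{1+\tau}\;\hat{\boldsymbol\theta}^{(\epsilon_l)}(\boldsymbol Y/\sqrt{1+\tau})$. Then $\hat{\boldsymbol\theta}^*$ is the average of the $\boldsymbol\vartheta_l$ with weights proportional to
$$l^{-2}\exp\Big\{-\frac{\|\boldsymbol Y'-\boldsymbol\vartheta_l\|^2}{4(1+1/\tau)}\Big\}.\tag{2.9}$$
It depends only on the data, $n$ and $d$. Taking conditional expectations given $\boldsymbol X$ removes the randomization and does not increase the risk.

### 2.3. Upper and lower bounds for the regret

**Theorem 1.** (i) *For all $n\ge1$, $d\ge1$ and $1\le k\le n$,*
$$\sup_{\boldsymbol\theta\in\Theta_k}r(\hat{\boldsymbol\theta}^*,\boldsymbol\theta)\le C\sqrt{\delta_k}\,\log^4(e/\delta_k).\tag{2.10}$$
(ii) *For every $a>0$ there are $c_a>0$ and $d_a<\infty$ such that $r^*(\Theta_k)\ge c_a\sqrt{\delta_k}$ whenever*
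$$d\ge d_a,\qquad e^{ad}\le k\le n\le k\exp(d^{1/4}).\tag{2.11}$$

**Remark 1.** With $k=\lceil N(\boldsymbol\theta)\rceil$, (2.10) applies to every configuration of means. It involves neither their magnitude nor a separate factor $\log n$. The upper and lower bounds differ by a function of $\delta_k$ alone, so they locate the threshold exactly.

**Remark 2.** For fixed $d$ and the usual tail conditions, (2.10) is roughly the square root of the known rates. Part (ii) shows that a bound valid in all dimensions must contain this square root. Faster rates for (2.8) in smaller classes are given in Sections 3.2 and 3.3.

## 3. Consequences and Extensions

### 3.1. A necessary and sufficient condition

**Theorem 2.** *Along any sequence of triples $(n,d,k)$ with $1\le k\le n$, the following are equivalent:*

(a) $r^*(\Theta_k)\to0$;

(b) $r^*(\Theta_k^\circ)\to0$;

(c) $k/n\to0$ *and* $\min\{\delta_k,(\log k)/d\}\to0$.

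Suppose, for example, that the means fall into $k\ge e^{ad}$ clusters of unknown membership. Then the oracle risk is uniformly attainable exactly when the average cluster size $n/k$ is of larger order than $\sqrt d\log(ed)$. If the memberships were known, $n/k\to\infty$ would suffice.

### 3.2. Finitely many distinct means

In $\Theta_k^\circ$ the square root disappears. In a range that contains the threshold, the rate is determined up to constants.

**Theorem 3.** *For all $n$, $d$ and $1\le k\le n$,*
$$\sup_{\boldsymbol\theta\in\Theta_k^\circ}r(\hat{\boldsymbol\theta}^{(\delta_k)},\boldsymbol\theta)\le C\delta_k\log^4(e/\delta_k),$$
*and the exponent $4$ can be replaced by $1/2$ if $n\le kd$. Under* (2.11), $r^*(\Theta_k^\circ)\ge c_a\delta_k\log^{1/2}(e/\delta_k)$. *In particular, for $d\ge d_a$ and $e^{ad}\le k\le n\le kd$,*
$$r^*(\Theta_k^\circ)\asymp\delta_k\sqrt{\log(e/\delta_k)},\tag{3.1}$$
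*with constants depending only on $a$.*

When $\delta_k<1$, the total regret $nd\,r^*$ in (3.1) is at least of order $kd^{3/2}\log d$, although the $k$ centers have only $kd$ coordinates.

### 3.3. An oracle inequality

The upper bounds in Theorems 1 and 3 come from one inequality. With $\alpha$ as in (2.6), put $\rho=\alpha/(2n)$ and
$$D(H)=\int f_n\log\frac{f_n}{h_H+\rho},\qquad\Lambda(\epsilon)=\log^{1/2}\frac e\epsilon+\log^3\Big(e+\frac1{\epsilon\sqrt d}\Big).$$

**Theorem 4.** *For every $\boldsymbol\theta$, every $0<\epsilon<1$ and every distribution $H$ with at most $k\le n$ atoms,*
$$r(\hat{\boldsymbol\theta}^{(\epsilon)},\boldsymbol\theta)\le C\Lambda(\epsilon)\Big\{\epsilon+\frac kn\Big(\sqrt d\log\frac{en}k+\log\frac1\epsilon\Big)+\frac1{\sqrt d}\Big(D(H)_++\frac Nn\log\frac{en}N\Big)\Big\}.\tag{3.2}$$

As an illustration, let $d=1$ and $\sup_{x>0}x^pG_n\{|\mu|>x\}=O(1)$ for a fixed $p>0$. With $M=n^{1/(1+p)}$, only $O(M)$ means lie outside $[-M,M]$, so $N=O(M)$ by (2.4). By Lemma 1 of Zhang (2009), a mixture over $[-M,M]$ is uniformly within $\eta$ of a mixture with $O(|\log\eta|+M|\log\eta|^{1/2})$ atoms. Take $\epsilon=1/n$ and $\eta=\rho$, and keep the outlying means as further atoms. Then $D(H)\le0$, and (3.2) gives the regret $O(n^{-p/(1+p)}\log^{9/2}n)$. Thus (2.8) retains the classical rate up to logarithms.

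### 3.4. Random means and related work

If the $\theta_i$ are i.i.d. from $G$, then $ER^*(G_n)\le R^*(G)$ by concavity. The upper bounds of Theorem 3 therefore hold for the empirical Bayes regret under every prior with $k$ atoms.

For $k$ distinct means, Saha and Guntuboyina (2020) obtain for the GMLE the rate $k/n$ multiplied by dimension-dependent logarithmic factors. Theorem 3 identifies the role of $d$, for a different estimator. The quantity (2.3) and its variants occur in Greenshtein and Ritov (2009), Han and Niles-Weed (2024) and Liang and Han (2025). There they serve to compare the separable oracle with the permutation invariant oracle, both of which know $G_n$.

The closest high-dimensional work is Romanov, Bendory and Ordentlich (2022). They draw $k$ centers uniformly from a sphere. When $(\log k)/d$ converges to a positive limit below the capacity of the Gaussian channel, they show that $O(k)$ observations suffice to estimate the centers to a fixed accuracy. Above capacity, at least of order $k(\log k/\log\log k)^{1/2}$ observations are needed. Our lower bound borrows their prior and their use of mutual information. It places $\log k$ in the critical window around capacity, familiar from Polyanskiy, Poor and Verdú (2010), where the oracle identifies a prescribed fraction of the observations.

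Several other ingredients are known. The weights $\omega(\Pi)$ are those of Dirichlet process mixtures (Ferguson (1973), Lo (1984)). Bayes compound rules with proper nonparametric priors are studied by Datta (1991) and Ignatiadis and Kankanala (2026). Regularized denominators as in (2.8) appear in Zhang (1997) and Jiang and Zhang (2009). We sum predictive divergences as in Yang and Barron (1999), approximate a mixture by a random subsample as in the resolvability theory of Han and Verdú (1993), and split the data as in Nemirovski (2000).

## 4. Discussion

The usual analysis of compound estimation begins with consistency in the Hellinger distance, $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2\le2$. The following elementary bound shows that this asks for more than is needed.

**Proposition 1.** *Every density estimator $\hat f$ satisfies*
$$\sup_{\boldsymbol\theta\in\Theta_k^\circ}Ed_H^2(\hat f,f_n)\ge2-2\Big(1+\frac k{4n}\Big)^{-d/4}.$$

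If $\sqrt d\log(ed)\ll n/k\ll d$, every density estimator, including the GMLE, is therefore asymptotically singular to $f_n$ in the worst case. In the same range the regret of $\hat{\boldsymbol\theta}^*$ vanishes uniformly.

The form of the threshold has an informal explanation. Log-likelihoods in (2.1) fluctuate on the scale $\sqrt d$. Near the limit of identification, an unlabeled observation accordingly supplies about $\sqrt d$ units of information about the centers. To be useful there, a center must be known with a per-coordinate error that is a negative power of $d$, which takes about $d\log d$ units. The ratio is $\sqrt d\log d$.

Three questions are left open. We do not determine the power of $\log(e/\delta_k)$ in (2.10). We do not give matching rates outside (2.11), although Theorem 2 decides consistency in all cases. Finally, (2.8) involves a sum over partitions, and we do not know whether a polynomial-time procedure attains the threshold.

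## 5. Proofs

The upper bounds use three lemmas: a comparison of scores with log-densities, a likelihood inequality, and an approximation of $f_n$. A fourth lemma contains the lower bound.

Put $W=(\|Z\|^2-d)/2$ and $\beta=1/(2\sqrt d)$. Then
$$\Delta\varphi(Z)=2W\varphi(Z),\qquad\frac\alpha{\varphi(Z)}=\epsilon^{1/\beta}e^W,\qquad Ee^{sW}\le e^{s^2d/2}\quad(|s|\le\tfrac12).\tag{5.1}$$
Let $X=\theta+Z$ have density $f=h_G$, and let $v\ge0$ be a function. The inequality $xy\le x\log(1+x/p)+pe^y$, for $x,y\ge0$ and $p>0$, gives
$$\frac12\int v|\Delta f|\le Ev(X)|W|\le\frac1s\Big\{\int fv\log\Big(1+\frac vp\Big)+2pe^{s^2d/2}\Big\},\qquad0<s\le\tfrac12.\tag{5.2}$$

**Lemma 1.** *Let $f=h_G$ and $g=h_H$ for arbitrary distributions $G,H$ on $\mathbb R^d$. For any $\rho>0$, put $u=\log\{(f+\rho)/(g+\rho)\}$. If $K>0$ and $\int(f+\rho)u\le K$, then*
$$\int(f+\rho)\|\nabla u\|^2\le C\sqrt d\,K\Big\{\log^{1/2}\Big(e+\frac{\sqrt d}K\Big)+\log^3\Big(e+\frac1K\Big)\Big\}.$$

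**Remark 3.** Score inequalities in terms of the Hellinger distance are due to Jiang and Zhang (2009), Saha and Guntuboyina (2020) and Chen and Wu (2026). Near the threshold we need the range $1\ll K\ll\sqrt d$, in which that distance may be close to its maximum. Chen and Wu use polynomial approximation in the space variable. For small $K$ we use it in the noise variance.

**Proof.** Put $L=\log(e+1/K)$ and $L_1=\log(e+\sqrt d/K)$. Since $\int f=\int g$, we have $\int(f+\rho)u=\int(g+\rho)(ue^u-e^u+1)$. The last integrand is nonnegative, and its order of magnitude in the three regions gives
$$\int_{|u|\le1}(g+\rho)u^2+\int_{u<-1}(g+\rho)+\int_{u>1}(f+\rho)u\le CK.\tag{5.3}$$

The function $u$ is bounded and Lipschitz. Let $\psi$ be its truncation to an interval $[a_1,a_2]$. Since $(f+\rho)\nabla u=\nabla f-e^u\nabla g$, integration by parts yields
$$\int_{a_1<u<a_2}(f+\rho)\|\nabla u\|^2=\int(\nabla\psi\cdot\nabla f-\nabla e^\psi\cdot\nabla g)=\int e^\psi\Delta g-\int\psi\Delta f.\tag{5.4}$$
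Constants may be subtracted from $e^\psi$ and $\psi$ on the right. Level sets of $u$ contribute nothing on the left.

*The region $|u|>1$.* With $T=2\sqrt d$, define
$$A_1=\int_{u>1}(u\wedge T)|\Delta f|,\qquad A_2=\int_{|u|>1}(1\vee e^u)|\Delta g|,\qquad A_3=\int_{u<-1}|u||\Delta f|.$$
Apply (5.2) to $A_1$ with $p=Ke^{-L_1}$ and $s=\min(1,\sqrt{L_1/d})/2$. By (5.3),
$$A_1\le CK(\sqrt{dL_1}+L_1)\le C\sqrt d\,K(\sqrt{L_1}+L).$$
Apply (5.2) to $A_2$ and $A_3$ with $p=K$ and $s=\beta$. In both cases $\log(1+v/K)\le|u|+L$. The inequalities $e^ug\le f+\rho$ and $f\le e^u(g+\rho)$, with (5.3), give $A_2+A_3\le C\sqrt d\,KL$.

By (5.4), the sets $\{1<u<T\}$ and $\{u<-1\}$ together contribute at most $A_1+A_2+A_3$. Jensen's inequality gives $\|\nabla f\|^2/f\le d\cdot f+\Delta f$, and likewise for $g$. Hence
$$(f+\rho)\|\nabla u\|^2\le4d(f+\rho)+2|\Delta f|+2e^u|\Delta g|,$$
so $\{u\ge T\}$ contributes at most $CdK/T+2A_1+2A_2$.

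*The region $|u|<1$.* Now truncate to $[-1,1]$. Let $f_t$ and $g_t$ be the mixtures with noise variance $1+t$, and put
$$\Psi(t)=\int\psi(f_t-g_t)-\int(e^\psi-1-\psi)g_t .$$
By the heat equation and (5.4), this region contributes $-2\Psi'(0)$.

Let $t_0=\beta/(4L)$ and $0\le t\le t_0$. The likelihood ratio of $\mathcal N(0,(1+t)I_d)$ to $\mathcal N(0,I_d)$ at $Z$ is at most $e^{tW/(1+t)}$. Separating $W\le1/t_0$ from $W>1/t_0$ bounds it by $e+e^{\beta W-3L}\le e+Ke^{\beta W}$. With (5.1) and (5.3), this gives
$$\int\psi^2(f_t+g_t+2\rho)\le CK.$$
The function $x^2/y$ is jointly convex and $|\tanh(u/2)|\le|\psi|$, so
$$\int\frac{(f_t-g_t)^2}{f_t+g_t+2\rho}\le\int\frac{(f-g)^2}{f+g+2\rho}\le\int\psi^2(f+g+2\rho)\le CK.$$
The Cauchy–Schwarz inequality and $0\le e^\psi-1-\psi\le\psi^2$ now show that $|\Psi|\le CK$ on $[0,t_0]$.

For complex $|t|\le2t_0\le1/(4\sqrt d)$, the normal kernel with variance $1+t$ has $L_1$ norm $\{|1+t|/\mathrm{Re}(1+t)\}^{d/2}\le C$. Thus $\Psi$ is analytic and bounded by $C$ on this disc. Its Taylor polynomial $Q$ of degree $m=\lceil2L\rceil$ is within $C2^{-m}\le CK$ of $\Psi$ on $[0,t_0]$. Markov's inequality for polynomials gives
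$$|\Psi'(0)|=|Q'(0)|\le\frac{2m^2}{t_0}\max_{[0,t_0]}|Q|\le C\sqrt d\,KL^3 .\qquad\square$$

The next lemma compares the predictive likelihood with the likelihood of any $k$-point mixture. It holds for all data, which is why no moment condition is needed. From here on, $\rho=\alpha/(2n)$.

**Lemma 2.** *For all $x_1,\dots,x_n$ and every $H$ with at most $k\le n$ atoms,*
$$\sum_{i=1}^n\log\{h_H(x_i)+\rho\}\le\log\alpha+\sum_{j=1}^{n-1}\log\Big\{g_j(x_{j+1})+\frac\alpha j\Big\}+Ck\Big(d\log\frac{en}k+\sqrt d\log\frac1\epsilon\Big).$$

**Proof.** Divide $\mathbb R^d$ into cubes of side $\lambda=\sqrt{k/n}$, using a uniformly shifted grid. Let $Q_1,\dots,Q_{k'}$, $k'\le k$, be the cubes with $p_l=H(Q_l)>0$. Given the grid, draw independent uniform points $U_l\in Q_l$ and put $\tilde H=\sum_lp_l\delta_{U_l}$.

Each atom $\mu$ of $H$ is thereby moved by a vector $\xi$ with $E\xi=0$ and $E\|\xi\|^2=d\lambda^2/6$. Hence $E\log\{\varphi(x-\mu-\xi)/\varphi(x-\mu)\}=-d\lambda^2/12$. Jensen's inequality, with weights proportional to the summands of $h_H(x_i)+\rho$, gives
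$$\sum_i\log\{h_H(x_i)+\rho\}-\frac{kd}{12}\le E\sum_i\log\{h_{\tilde H}(x_i)+\rho\}\le\log E\prod_i\{h_{\tilde H}(x_i)+\rho\}.\tag{5.5}$$
Given the grid, the last expectation equals
$$\sum_{z\in\{0,\dots,k'\}^n}\rho^{n_0}\prod_{l\ge1:\,n_l>0}p_l^{n_l}\lambda^{-d}\int_{Q_l}\prod_{i:z_i=l}\varphi(x_i-\mu)\,d\mu,$$
where $n_l=\#\{i:z_i=l\}$. We have $(np_l)^{n_l}\le n_l!\,e^{np_l}$ and $\prod_{l\ge1}(1+n_l)\le(2n/k)^k$. The term indexed by $z$ is therefore at most
$$\Big(\frac en\Big)^n\Big(\frac{4n}{k\alpha\lambda^d}\Big)^k\times\Big(\frac\alpha2\Big)^{n_0}\prod_{l\ge1:\,n_l>0}\frac\alpha2(n_l-1)!\int_{Q_l}\prod_{i:z_i=l}\varphi(x_i-\mu)\,d\mu .$$

View $z$ as a partition $\Pi$ with labeled blocks, each index with label 0 being a singleton. The cubes are disjoint and $\int\varphi=1$. Summing the expression after the multiplication sign over all labelings of $\Pi$ thus gives at most $\omega(\Pi)$. The expectation in (5.5) is consequently at most $(e/n)^n\{4n/(k\alpha\lambda^d)\}^kM_n$. By (2.7),
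$$M_n=\alpha\,(n-1)!\prod_{j=1}^{n-1}\{g_j(x_{j+1})+\alpha/j\}.$$
The lemma follows from $(n-1)!\le e(n/e)^n$ and (2.6). $\square$

Let $S$ be a uniform random subset of $\{1,\dots,n\}$ of size $k$, and let $G_S$ be the empirical distribution of $\{\theta_i:i\in S\}$. The inclusion indicators are negatively correlated, so for $a_i\ge0$,
$$\mathrm{Var}\Big(\frac nk\sum_{i\in S}a_i\Big)\le\frac nk\sum_{i=1}^na_i^2,\qquad\text{and hence}\qquad E\chi^2(h_{G_S}\|f_n)\le\frac Nk .\tag{5.6}$$

**Lemma 3.** *If $0<\epsilon<1$ and $N/\epsilon\le k\le n$, then $ED(G_S)\le C\epsilon\{\sqrt d\log(e/\epsilon)+\log(n/k)\}$.*

**Proof.** Put $V(x)=h_{G_S}(x)/f_n(x)=(n/k)\sum_{i\in S}w_i(x)$ and $y(x)=\rho/f_n(x)$. Then
$$-\log(V+y)\le(1-V)+(1-V)^2+I\{V<1/2\}\log_+(1/y).$$
Let $v(x)=P\{V(x)<1/2\}$. Since $EV(x)=1$, (5.6) gives $\int f_nv\le4\epsilon$ and
$$ED(G_S)\le\epsilon+\int f_nv\log_+(1/y).$$

Put $A(x)=4\sum_iw_i(x)\log_+\{w_i(x)/y(x)\}$. By Markov's inequality, the indices with $w_i\le ye^A$ carry total weight at least $3/4$. Restricting the sum $V$ to these indices, and applying (5.6) and Chebyshev's inequality, gives $v\le16(n/k)ye^A$. Thus, where $v>0$,
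$$\log_+(1/y)\le A+\log(16n/k)+\log(1/v).$$
Since $v\log(1/v)\le v\log(1/\epsilon)+\epsilon$, the last two terms contribute at most $C\epsilon\log\{en/(k\epsilon)\}$.

For the first term, $w_i(X_i)/y(X_i)=2\varphi(Z_i)/\alpha$. With $X=\theta+Z$ and $\theta\sim G_n$, (5.1) gives
$$\int f_nvA\le4Ev(X)\{\log2+2\sqrt d\log(1/\epsilon)+|W|\}\le C\epsilon\sqrt d\log(e/\epsilon).$$
The last step uses (5.2) with $p=\epsilon$ and $s=\beta$. $\square$

**Lemma 4.** *For every $b>0$ there is $c_0>0$ such that the following holds for all large $d$. Let $\exp(-2d^{1/4})\le q\le1/10$, and let the integer $m\ge1$ satisfy*
$$mq\le c_0\sqrt{d\log(1/q)}\,\log d.\tag{5.7}$$
*Then there are an integer $k_0\le(1+b)^{d-1}$ and a prior on $k_0m$ means under which every estimator has average regret at least $c_0q$. Under this prior, $\boldsymbol\theta$ has at most $k_0$ distinct means, all of norm $\sqrt{bd}$, and $\bar N(\boldsymbol\theta)\le2qk_0$.*

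**Proof.** Constants in this proof depend on $b$. Limits are taken as $d\to\infty$, uniformly in $q$, $m$ and the estimator.

Let $F_0$ be the uniform distribution on the sphere of radius $\sqrt{bd}$, let $f_0=h_{F_0}$, and let $\phi$ be the $\mathcal N(0,(1+b)I_d)$ density. For closed balls $B(\nu,s)$ centered on the sphere,
$$F_0(B(\nu,s))\le(s/\sqrt{bd})^{d-1},\qquad f_0\le C\sqrt d\,\phi.\tag{5.8}$$
The first inequality is the usual bound for spherical caps. For the second, the mixture over a sphere of radius $s$ is $\varphi(x)e^{-s^2/2}E\cosh(s\,x\cdot U)$, with $U$ a uniform unit vector. It is at least $e^{-1/2}f_0(x)$ when $bd\le s^2\le bd+1$, and $\mathcal N(0,bI_d)$ gives these radii probability at least $c/\sqrt d$.

*Step 1: the prior.* For $\theta$ on the sphere and $X=\theta+Z$, put $\iota=\log\{\varphi(Z)/\phi(X)\}$. Its law does not depend on $\theta$. Taking $\theta=\sqrt b(1,\dots,1)$ shows that $\iota$ is a sum of $d$ i.i.d. terms with mean $\frac12\log(1+b)$, variance $s_b^2>0$, and a moment generating function finite near zero. Cramér's theorem (Petrov (1975), Chapter VIII) states that
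$$P\Big\{\iota>\frac d2\log(1+b)+ys_b\sqrt d\Big\}=(1+o(1))\bar\Phi(y)\quad\text{uniformly in }0\le y\le d^{1/7},$$
where $\bar\Phi$ is the standard normal tail probability. Define $z$ by $\bar\Phi(z)=q$, so that $1<z\le2d^{1/8}$ and $z\asymp\sqrt{\log(1/q)}$. Put
$$k_0=\big\lceil(1+b)^{d/2}e^{zs_b\sqrt d}\big\rceil,\qquad t=3d^{1/4}.$$
Then $k_0\le(1+b)^{d-1}$ for large $d$, $\sqrt d\,e^{-t}=o(q)$ and $zt/\sqrt d\to0$. It follows that
$$\begin{gathered}P\{\iota>\log k_0\pm t\}=(1+o(1))q,\qquad P\{\iota>\log k_0+d^{2/3}\}=o(q),\\ E(\iota-\log k_0+2t)_+\le Cq\sqrt d/z.\end{gathered}\tag{5.9}$$
For the last bound, integrate the tail up to $y=d^{1/7}$, using $\int_y^\infty\bar\Phi\le\bar\Phi(y)/y$. By the Cauchy–Schwarz inequality the remainder is at most $C\sqrt d\exp(-d^{2/7}/4)=o(q)$.

Draw $\boldsymbol\mu=(\mu_1,\dots,\mu_{k_0})$ i.i.d. from $F_0$, and let $G_\mu$ be their empirical distribution. Given $\boldsymbol\mu$, draw the $k_0m$ means i.i.d. from $G_\mu$. Separate each $\varphi(x-\mu_l)$ according to whether it exceeds $k_0e^{-t}\phi(x)$. For every realization this gives
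$$\bar N(\boldsymbol\theta)\le k_0e^{-t}+k_0P\{\iota>\log k_0-t\}\le2qk_0.$$

By concavity, the average oracle risk is at most $ER^*(G_\mu)$. Also $E(\theta_i\mid\boldsymbol\mu,\boldsymbol X)=t^*_{G_\mu}(X_i)$. The average regret is therefore at least the average over $i$ of
$$d^{-1}E\|\hat\theta_i-t^*_{G_\mu}(X_i)\|^2.\tag{5.10}$$
Fix $i$, drop it from the notation, and let $\mathcal D$ denote the other observations. Put $R=\sqrt{bd}/\{2(1+b)\}$ and $\mathcal E=\{\iota>\log k_0+t\}$. The event $\mathcal E$ is independent of $(\theta,\mathcal D)$.

*Step 2: the oracle succeeds on $\mathcal E$.* Let $V$ be the sum of $\varphi(X-\mu_l)/\varphi(Z)$ over the centers other than $\theta$. Then $\|t^*_{G_\mu}(X)-\theta\|\le2\sqrt{bd}\,V$. On $\mathcal E$, (5.8) gives
$$E(V\mid\theta,X)\le k_0f_0(X)/\varphi(Z)\le C\sqrt d\,e^{-t}.$$
Hence
$$P\{\mathcal E,\ \|t^*_{G_\mu}(X)-\theta\|>R/4\}=o(q).\tag{5.11}$$

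*Step 3: the other observations do not locate $\theta$.* Let $F=E(G_\mu\mid\mathcal D)$. This is the conditional law of $\theta$ given $\mathcal D$, and by symmetry also that of each $\mu_l$. The centers are independent, and the observations are i.i.d. given the centers. Writing $I(\cdot\,;\cdot)$ for mutual information, we get
$$E\,\mathrm{KL}(F\|F_0)=I(\mu_1;\mathcal D)\le I(\boldsymbol\mu;\mathcal D)/k_0\le m\,I(\boldsymbol\mu;X).$$
Put $\zeta=\log\{\phi(X)/f_0(X)\}$, so that $Ee^\zeta=1$. Apply Jensen's inequality to the centers other than $\theta$, and then use $\log(1+e^x)\le e^{-t}+(x+t)_+$. This gives
$$I(\boldsymbol\mu;X)\le E\log(1+e^{\iota+\zeta}/k_0)\le e^{-t}+E(\iota-\log k_0+2t)_++E(\zeta-t)_+\le Cq\sqrt d/z.$$
By (5.7), $E\,\mathrm{KL}(F\|F_0)\le Cc_0\,d\log d$.

Let $r_0=d^{7/16}$, and let $A$ be the set of points $\nu$ on the sphere with $F(B(\nu,r_0))\ge k_0^{-2}$. At most $k_0^2$ such balls can be disjoint, so $A$ is covered by $k_0^2$ balls of radius $2r_0$ centered on the sphere. By (5.8), $F_0(A)\le\exp(-d\log d/20)$ for large $d$. Since $F(A)\log\{1/F_0(A)\}\le\mathrm{KL}(F\|F_0)+\log2$, a small enough $c_0$ gives $P\{\theta\in A\}=EF(A)\le1/2$. By independence,
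$$P\{\mathcal E,\ \theta\notin A\}\ge(1/2-o(1))q.\tag{5.12}$$

*Step 4: adding $X$ does not help when $\theta\notin A$.* Given all the data, the posterior mass of $B(\theta,R)$ is
$$p^*=\frac1{h_F(X)}\int_{B(\theta,R)}\varphi(X-\nu)F(d\nu).$$
Given $\mathcal D$, $X$ has density $h_F$, so $P\{h_F(X)<e^{-t}\phi(X)\}\le e^{-t}$. By (5.1) and (5.9), outside an event of probability $o(q)$ we have both $\|Z\|^2\le d+d^{2/3}$ and $h_F(X)\ge\exp(-2d^{2/3})\varphi(Z)/k_0$. There $p^*\le\exp(2d^{2/3})V'$, where
$$V'=k_0\,I\{\|Z\|^2\le d+d^{2/3}\}\int_{B(\theta,R)}\frac{\varphi(X-\nu)}{\varphi(Z)}F(d\nu).$$

The probability $P\{\|Z+\xi\|^2\le d+d^{2/3}\}$ decreases in $\|\xi\|$. At $\|\xi\|=r_0$ the event forces either $\|Z\|^2-d$ or $2\xi\cdot Z$ below $-d^{7/8}/4$, so its probability is at most $\exp(-cd^{3/4})$. A change of measure now gives
$$E(V'\mid\theta,\mathcal D)\le k_0F(B(\theta,r_0))+k_0F(B(\theta,R))\exp(-cd^{3/4}).$$
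The first term is at most $1/k_0$ if $\theta\notin A$. For the second, $k_0F(B(\theta,R))\le E(M\mid\mathcal D)$, where $M=\max_l\#\{l':\|\mu_{l'}-\mu_l\|\le2R\}$. By (5.8), each count is one plus a binomial variable with mean at most one. Thus $EM\le\log Ee^M\le e+\log k_0$. It follows that $E(V';\theta\notin A)\le\exp(-cd^{3/4})$, and therefore
$$P\{\theta\notin A,\ p^*>e^{-t}\}=o(q).\tag{5.13}$$

Let $\hat p$ be the posterior mass of $B(\hat\theta,R/2)$, a function of the data. If $\|\hat\theta-\theta\|\le R/2$, then $\hat p\le p^*$. Hence
$$P\{\|\hat\theta-\theta\|\le R/2,\ p^*\le e^{-t}\}\le E\,\hat p\,I\{\hat p\le e^{-t}\}=o(q).$$
Combining this with (5.11)–(5.13), we find that $\|\hat\theta-t^*_{G_\mu}(X)\|\ge R/4$ with probability at least $q/3$. So (5.10) is at least $qR^2/(48d)$, which is at least $c_0q$ for small $c_0$. $\square$

**Proof of Theorem 4.** Fix $1\le j<n$ and condition on $\sigma(1),\dots,\sigma(j)$ and $x_1,\dots,x_j$. Then $x_{j+1}=\theta+Z$, where $\theta$ has the empirical distribution $G^{(j)}$ of the remaining means and $Z$ is independent noise. By concavity, $ER^*(G^{(j)})\le R^*(G_n)$.

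Write $f^{(j)}=h_{G^{(j)}}$, $\rho_j=\alpha/j$ and $y_j=\rho_j/f^{(j)}(x_{j+1})$. Since $f^{(j)}(x_{j+1})\ge\varphi(Z)/n$, (5.1) gives
$$y_j^\beta\le\epsilon\sqrt{n/j}\;e^{\beta W}.\tag{5.14}$$
The conditional risk of (2.8), divided by $d$, exceeds $R^*(G^{(j)})$ by
$$e_j=\frac1d\int f^{(j)}\|\nabla\log f^{(j)}-\nabla\log(g_j+\rho_j)\|^2 .$$
Insert $\nabla\log(f^{(j)}+\rho_j)$ between the two scores. Since $\nabla\log f^{(j)}(x_{j+1})$ is the conditional mean of $-Z$, the first difference contributes at most $2d^{-1}E\|Z\|^2\min(1,y_j)\le C\epsilon\sqrt{n/j}$. To the second apply Lemma 1 with $K=K_j+\epsilon\sqrt d$, where
$$K_j=\int(f^{(j)}+\rho_j)\log\frac{f^{(j)}+\rho_j}{g_j+\rho_j}\ge0.$$
The result is
$$e_j\le C\Lambda(\epsilon)\{\epsilon\sqrt{n/j}+K_j/\sqrt d\}.\tag{5.15}$$

Let $\eta(y)=\log(1+y)+y\log(1+1/y)$, which is at most $2y^\beta/\beta$. In the part of $K_j$ multiplied by $\rho_j$, bound the denominator below by $\rho_j$. This gives
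$$EK_j\le E\eta(y_j)+E\log\frac{f^{(j)}(x_{j+1})}{f_n(x_{j+1})}+E\log\frac{f_n(x_{j+1})}{g_j(x_{j+1})+\rho_j}.$$
We sum each term over $j$. By (5.14), the first sum is at most $Cn\epsilon\sqrt d$. By (5.6) and $\mathrm{KL}\le\log(1+\chi^2)$, the second is at most
$$\sum_{l=1}^n\log(1+N/l)\le n\,\eta(N/n)\le2N\log(en/N).$$
By Lemma 2, the third is at most
$$nD(H)+E\log\{\alpha/f_n(x_1)\}+Ck\{d\log(en/k)+\sqrt d\log(1/\epsilon)\}.$$
Here $E\log\{\alpha/f_n(x_1)\}\le\log n\le k\log(en/k)$ by (5.1). Sum (5.15), divide by $n$, and add $1/n$ for the first observation. This proves (3.2). $\square$

**Proof of Theorem 1.** (i) We first show that
$$r(\hat{\boldsymbol\theta}^{(\epsilon)},\boldsymbol\theta)\le C\epsilon\log^4(e/\epsilon)\qquad\text{for }\boldsymbol\theta\in\Theta_k,\quad\sqrt{\delta_k}\le\epsilon\le1.\tag{5.16}$$
The case $\epsilon=1$ is trivial. Otherwise put $\kappa=\sqrt d\log(ed)$ and $k'=\lceil n\epsilon/\kappa\rceil$. Since $1\le N\le n\epsilon^2/\kappa$, we have $N/\epsilon\le k'\le n$ and $k'/n\le2\epsilon/\kappa$. Moreover $\log(en/k')\le C\log(ed)\log(e/\epsilon)$. Lemma 3 supplies an $H$ with at most $k'$ atoms for which every term in the braces of (3.2) is at most $C\epsilon\log(e/\epsilon)$. As $\Lambda(\epsilon)\le C\log^3(e/\epsilon)$, (5.16) follows.

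For $\hat{\boldsymbol\theta}^*$ we may assume $\delta_1<1$, so that $\tau\sqrt d\le\sqrt{\delta_1}/2<1/2$. The array $\boldsymbol Y/\sqrt{1+\tau}$ follows (2.1) with means $\boldsymbol\theta/\sqrt{1+\tau}$. These lie in $\Theta_k$, because adding noise decreases the divergences in (2.3).

The oracle risk at noise variance $1+\tau$ is at most the risk of $t^*_{G_n}$ at that variance. The likelihood ratio of the two noise laws has variance $(1-\tau^2)^{-d/2}-1\le C\tau^2d$. At unit variance,
$$E\|t^*_{G_n}(X)-\theta\|^4=E\|Z-E(Z\mid X)\|^4\le48d^2.$$
By the Cauchy–Schwarz inequality, the new oracle risk is at most $R^*(G_n)+C\tau\sqrt d$.

We use the following inequality of Dalalyan and Tsybakov (2008). Let $\boldsymbol Y'\sim\mathcal N(\boldsymbol\theta,vI)$, let the $\boldsymbol\vartheta_l$ be fixed, and let $(\pi_l)$ be a probability vector. Then the average with weights proportional to $\pi_l\exp\{-\|\boldsymbol Y'-\boldsymbol\vartheta_l\|^2/(4v)\}$ has squared error risk at most $\min_l\{\|\boldsymbol\vartheta_l-\boldsymbol\theta\|^2+4v\log(1/\pi_l)\}$. Apply this conditionally on $\boldsymbol Y$, and choose $l$ with $\sqrt{\delta_k}\le\epsilon_l<2\sqrt{\delta_k}$. By (5.16),
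$$r(\hat{\boldsymbol\theta}^*,\boldsymbol\theta)\le C\epsilon_l\log^4(e/\epsilon_l)+C\tau\sqrt d+\frac{C\log(2l)}{\tau nd}.$$
Since $1/(\tau nd)\le2n^{-1/2}\le2\sqrt{\delta_k}$, this proves (2.10).

(ii) Apply Lemma 4 with $1+b=e^{a/2}$, so that $k_0\le k/3$ for large $d$. Suppose that $(q,m)$ satisfies its conditions and $m\le3n/k$. Then $J=\lfloor n/(k_0m)\rfloor\ge1$. Take $J$ independent copies of the prior, translated by $s\mathbf e,2s\mathbf e,\dots,Js\mathbf e$ for a unit vector $\mathbf e$, and put the remaining means at the origin. Since $\bar N$ is subadditive,
$$\#\{\theta_1,\dots,\theta_n\}\le n/m+1,\qquad N(\boldsymbol\theta)\le2qn/m+1.\tag{5.17}$$

A separable rule can assign $x$ to the nearest translation point and then apply the oracle rule of that group. Its probability of a wrong assignment is $O(e^{-cs^2})$ and its loss is $O(s^2)$, for fixed $n$ and $d$. As $s\to\infty$, $R^*(G_n)$ is therefore at most the weighted average of the group oracle risks plus $o(1)$, uniformly over the prior. The groups are independent, and the $J$ copies contain at least half of the means. The minimax regret over any class containing all $\boldsymbol\theta$ that satisfy (5.17) is thus at least $c_0q/2$.

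Take $q=c_1\sqrt{\delta_k}$ and $m=\lceil4qn/k\rceil$, with $c_1\le1/10$. Then (5.17) gives $N\le k/2+1\le k$. Also $mq\le1+4c_1^2\sqrt d\log(ed)$, so (5.7) holds for small $c_1$ and large $d$. Finally $q\ge c_1k/n\ge\exp(-2d^{1/4})$ by (2.11). $\square$

**Proof of Theorem 3.** The upper bounds are trivial if $\delta_k=1$. Otherwise take $H=G_n$ and $\epsilon=\delta_k$ in (3.2). Since $D(G_n)\le0$, $N\le k$ and $\delta_k\ge k/n$, the regret is at most
$$C\Lambda(\delta_k)\,\delta_k\Big\{1+\frac{\log(en/k)}{\log(ed)}\Big\}\le C\delta_k\log^4(e/\delta_k).$$
If $n\le kd$, the expression in braces is at most 2. Moreover $\delta_k\sqrt d\ge1$, so that $\Lambda(\delta_k)\le C\log^{1/2}(e/\delta_k)$.

For the lower bound, use the preceding construction with $m=\lceil2n/k\rceil$ and $q=c_1\delta_k\log^{1/2}(e/\delta_k)$. By (5.17) there are at most $k$ distinct means. We have $c_1k/n\le q\le c_1\sqrt{\delta_k}$. Thus $q$ is in the required range and $\log(e/\delta_k)\le2\log(1/q)$. It follows that
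$$mq\le3c_1\sqrt{2d\log(1/q)}\,\log(ed),$$
and (5.7) holds for small $c_1$. $\square$

**Proof of Theorem 2.** Divide the indices into $k$ fixed groups of sizes $1\le m_l\le2n/k$. Give the members of group $l$ the common mean $\mu_l$, where the $\mu_l$ are i.i.d. $\mathcal N(0,s^2I_d)$. As $s\to\infty$, the Bayes risk $n^{-1}\sum_lm_l/(m_l+s^{-2})$ tends to $k/n$. The nearest-center rule and the bound $R^*\le1$ show that $ER^*(G_n)\to0$. Hence
$$r^*(\Theta_k)\ge r^*(\Theta_k^\circ)\ge k/n,\tag{5.18}$$
and (a) implies (b).

Assume (b). Then $k/n\to0$ by (5.18). Suppose that $\min\{\delta_k,(\log k)/d\}\ge a>0$ along a subsequence. There $d\to\infty$ and $n/k\le\sqrt d\log(ed)/a$, so (2.11) holds eventually. The lower bound of Theorem 3 then contradicts (b). Thus (b) implies (c).

Assume (c). By Theorem 1(i), it suffices to treat subsequences on which $\delta_k$ is bounded away from zero. On these, $d\to\infty$ and $\log n=\log k+O(\log d)=o(d)$.

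Fix $\boldsymbol\theta\in\Theta_k$. Let $s^2=8\log(4n)$ and $\nu_i=\#\{j:\|\theta_j-\theta_i\|\le s\}$, and write
$$1/w_i(X_i)=\sum_j\varphi(X_i-\theta_j)/\varphi(Z_i).$$
The $\nu_i$ near terms have total mean $\nu_i$. The square root of the sum of the other terms has mean at most $ne^{-s^2/8}=1/4$. With probability at least $1/2$, therefore, $1/w_i(X_i)\le4\nu_i+1$. By (2.3), $\sum_i1/\nu_i\le10k$.

Consequently at most $10\sqrt{nk}$ indices have $\nu_i\le\sqrt{n/k}$, and we make each of them a singleton. Among the balls of radius $s$ around the other means, at most $\sqrt{nk}$ can be disjoint. So there is a partition into at most $11\sqrt{nk}$ blocks, each contained in a ball of radius $2s$. Averaging the observations within these blocks has total risk at most $4ns^2+11d\sqrt{nk}$.

Leung and Barron (2006) show that, under standard normal noise, any $M$ projection estimators can be combined into one estimator whose total risk exceeds the smallest of theirs by at most $4\log M$. There are at most $n^n$ partitions, so
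$$r^*(\Theta_k)\le11\sqrt{k/n}+36\log(4n)/d\to0 .\qquad\square$$

**Proof of Proposition 1.** Use the prior that gave (5.18), with $p_l=m_l/n$. Given the data, let $\boldsymbol\mu'$ be an independent draw from the posterior. We have $\sqrt{f_n}\le\sum_l\{p_l\varphi(\cdot-\mu_l)\}^{1/2}$. Take the posterior mean of this bound, and apply the Cauchy–Schwarz and Jensen inequalities. This gives
$$\Big(E\int\sqrt{\hat ff_n}\Big)^2\le\sum_{l,l'}\sqrt{p_lp_{l'}}\;E\exp\big(-\|\mu_l-\mu'_{l'}\|^2/8\big).$$
As $s\to\infty$, the terms with $l\ne l'$ vanish. The expectation for $l=l'$ tends to $\{1+1/(2m_l)\}^{-d/2}\le\{1+k/(4n)\}^{-d/2}$. The claim follows from $d_H^2(\hat f,f_n)=2-2\int\sqrt{\hat ff_n}$. $\square$
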